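# Asymptotically minimax estimation in the Wicksell problem at and below Hölder exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of the distribution function of the squared radii in Wicksell's problem when this function is Hölder with exponent $0<\gamma\le1/2$. The known efficiency theory requires $\gamma>1/2$. At $\gamma=1/2$ the minimax rate is $n^{-1/2}\log n$. We find the constant explicitly and show that a truncated plug-in estimator is locally asymptotically minimax for bowl-shaped losses that tend to zero at the origin and grow at most exponentially. For $\gamma<1/2$ the rate on Hölder balls is $n^{-2\gamma/(2\gamma+1)}$. For power losses and bounded continuous bowl-shaped losses, the normalized local minimax risk then converges to the minimax risk of a Poisson experiment, which has no Gaussian representation. Finally, deleting one term from each sum in the plug-in estimator gives, with no tuning, the minimax order of the mean square error for every $0<\gamma\le1$ and the minimax constant at $\gamma=1/2$.

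*AMS subject classifications.* Primary 62G05, 62G20; secondary 62C20.

*Key words and phrases.* Wicksell's problem, Hölder classes, local minimax risk, Poisson experiments, trimmed sums.

## 1. Introduction

Balls of random size are scattered in space and cut by a plane. Wicksell (1925) asked how their size distribution can be recovered from the circular sections. Let $G$ be the distribution function of the squared radii, with $G(0)=0$ and finite mean radius $m=m(G)=\int\sqrt s\,dG(s)$. In the standard model the squared radii $X_1,\dots,X_n$ of the sections are independent, with density

$$f(x)=\frac{AG(x)}{2m},\quad x>0,\qquad\text{where}\quad A\mu(x)=\int_{(x,\infty)}\frac{\mu(ds)}{\sqrt{s-x}}. \tag{1}$$

Throughout, distribution functions and densities are identified with the measures they define. The quantity to be estimated is $G(y)$, for a fixed $y>0$.

Fubini's theorem and the beta integral give

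$$A(A\mu)(a)=\pi\mu(a,\infty). \tag{2}$$

Hence

$$1-G(y)=\frac{\Phi(y)}{\Phi(0)},\qquad\Phi(a)=\int_a^\infty\frac{f(x)\,dx}{\sqrt{x-a}}=\frac{\pi(1-G(a))}{2m}. \tag{3}$$

The plug-in estimator, studied by Watson (1971), replaces $\Phi(a)$ by $n^{-1}\sum_{X_i>a}(X_i-a)^{-1/2}$.

Groeneboom and Jongbloed (1995) showed that $(\log n/n)^{1/2}$ is the optimal rate for smooth $G$. Golubev and Levit (1998) found the constant. For Hölder exponent $\gamma>1/2$, they proved that the local minimax risk at this rate is the risk of a centered normal variable with variance

$$\frac{2m^2}{\pi^2\gamma}\big(f(y)+(1-G(y))^2f(0)\big), \tag{4}$$

and that kernel estimators attain it. Gili, Jongbloed and van der Vaart (2023) studied the isotonic estimator and proved a local minimax bound under local smoothness conditions, again with exponents above $1/2$. Their 2024 paper treats functions $G$ that are constant near $y$. Golubev and Enikeeva (2001, 2002) considered quadratic losses and second-order risk in a related white noise model. Heinrich (2007) obtained normal and stable limit laws for plug-in estimators based on sections of codimension one and two. We know of no determination of the pointwise minimax risk for $\gamma\le1/2$.

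The restriction $\gamma>1/2$ is not a technical one. Suppose that $G(y+t)-G(y)$ is a positive multiple of $t^\gamma$ for small $t>0$. Then $f(y+t)$ is of order $\log(1/t)$ if $\gamma=1/2$, and of order $t^{\gamma-1/2}$ if $\gamma<1/2$. In both cases (4) is infinite.

This paper treats the whole range $0<\gamma\le1/2$. Together with the result of Golubev and Levit, it shows that the minimax rate on Hölder balls with bounded mean radius is

$$r_n(\gamma)=\begin{cases}n^{-2\gamma/(2\gamma+1)},&0<\gamma<1/2,\\ n^{-1/2}\log n,&\gamma=1/2,\\ n^{-1/2}\sqrt{\log n},&\gamma>1/2.\end{cases}$$

At $\gamma=1/2$ Gaussian efficiency survives. The density values in (4) are replaced by logarithmic averages of the Hölder quotient of $G$ (Theorems 1 and 2). Below $1/2$ the risk is governed by a bounded number of observations near $0$ and $y$. For power losses and bounded continuous losses we identify its limit as the minimax risk of a Poisson experiment (Theorem 3). We have no closed form for this constant, but we prove that it is not Gaussian (Theorem 4). Thus $1/2$ is the exact boundary for a theorem of the Golubev–Levit type. We also give one estimator that attains $r_n(\gamma)$ in mean square for all $0<\gamma\le1$ (Theorem 5). The logarithmic price of pointwise adaptation found by Lepskii (1990) in white noise therefore does not arise here.

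Several tools are borrowed. The one-dimensional lower bound follows the plan of Golubev and Levit, with a different least favorable family. Rescaling to a fixed problem is in the spirit of Donoho and Low (1992). Poisson limits for singular densities in parametric models appear in Ibragimov and Khasminskii (1981). The logarithmic cutoff in Lemma 3 is modeled on the localization of Schrödinger operators [Cycon, Froese, Kirsch and Simon (1987)]. Deleting extreme terms from a heavy-tailed sum is a classical device [Mori (1976)].

## 2. Main results

For $0<\gamma\le1$ and a signed measure $\mu$, put $[\mu]_\gamma=\sup_I|\mu(I)|/|I|^\gamma$, where $I$ ranges over bounded intervals. Let $\mathscr G_\gamma$ be the set of distributions $G$ as above with $[G]_\gamma<\infty$. As in Golubev and Levit (1998), it carries the distance

$$\|G_1-G_2\|_\infty+[G_1-G_2]_\gamma+|m(G_1)-m(G_2)|.$$

Some upper bounds need only a one-sided condition at two points. Let $\mathscr P_\gamma(L,M)$ consist of all $G$ such that

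$$m(G)\le M,\qquad G(a+t)-G(a)\le Lt^\gamma\quad\text{for } t>0,\ a\in\{0,y\}.$$

On this class $m(G)$ is also bounded away from zero, since $G(t)\le Lt^\gamma$.

Let $\mathscr W$ be the class of even functions $w\ge0$ that are nondecreasing in $|z|$, tend to $0$ as $z\to0$, and satisfy $w(z)\le Ce^{C|z|}$ for some $C$. Write $w_c(z)=w(cz)$. Given a normalization $\psi_n$, the minimax risk over a set $V$ is

$$R_n(w,V)=\inf_{T_n}\sup_{G\in V}\mathbf E_G\,w\big((T_n-G(y))/\psi_n\big).$$

Randomized estimators are allowed, which makes no difference for convex $w$. The letter $\xi$ denotes a standard normal variable.

We begin with $\gamma=1/2$, for which $\psi_n=n^{-1/2}\log n$. Put

$$\kappa_n(a)=\frac2{\log^2n}\int_{1/n}^1\frac{G(a+s)-G(a)}{\sqrt s}\,\log(ns)\,\frac{ds}s,$$

$$\sigma_n^2(G)=\frac{m(G)}{2\pi^2}\big(\kappa_n(y)+(1-G(y))^2\kappa_n(0)\big). \tag{5}$$

The weight in $\kappa_n(a)$ integrates to one. If the quotient $(G(a+s)-G(a))/\sqrt s$ has a limit as $s\downarrow0$, then $\kappa_n(a)$ tends to that limit. We do not assume that it has one.

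Let

$$u_h(t)=\max(t,h)^{-1/2}\mathbf 1\{t>0\},\qquad\Phi_{n,h}(a)=\frac1n\sum_{i=1}^nu_h(X_i-a).$$

Define $G_n(y)$ as the projection on $[0,1]$ of $1-\Phi_{n,h}(y)/\Phi_{n,h}(0)$, with $h=1/(n\log n)$. A ratio with zero denominator is set to $0$.

**Theorem 1.** *For all $L,M>0$ and $w\in\mathscr W$,*

$$\limsup_{n\to\infty}\ \sup_{G\in\mathscr P_{1/2}(L,M)}\Big(\mathbf E_G\,w\big((G_n(y)-G(y))/\psi_n\big)-\mathbf E\,w(\sigma_n(G)\xi)\Big)\le0.$$

**Theorem 2.** *For every $G_0\in\mathscr G_{1/2}$, every neighborhood $V$ of $G_0$ and every $w\in\mathscr W$,*

$$\liminf_{n\to\infty}\big(R_n(w,V)-\mathbf E\,w(\sigma_n(G_0)\xi)\big)\ge0.$$

By (5), $\sigma_n^2(G)\to\sigma_n^2(G_0)$ as $G\to G_0$, uniformly in $n$. The two theorems therefore give

$$\lim_{V\to G_0}\limsup_{n\to\infty}\big|R_n(w,V)-\mathbf E\,w(\sigma_n(G_0)\xi)\big|=0,$$

and $G_n(y)$ attains this risk at every $G_0\in\mathscr G_{1/2}$, for all $w\in\mathscr W$ at once.

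For $\gamma<1/2$ the Hölder constant enters the normalization, so we localize inside a fixed ball. Let $G_0\in\mathscr G_\gamma$ satisfy $[G_0]_\gamma\le L$, and put $m_0=m(G_0)$, $p_0=1-G_0(y)$ and

$$U_\delta=\big\{G\in\mathscr G_\gamma:\ [G]_\gamma\le L,\ \|G-G_0\|_\infty+|m(G)-m_0|<\delta\big\},$$

$$\underline R(w)=\lim_{\delta\to0}\liminf_{n\to\infty}R_n(w,U_\delta),\qquad\overline R(w)=\lim_{\delta\to0}\limsup_{n\to\infty}R_n(w,U_\delta).$$

When $\gamma<1/2$ we use the normalization

$$h_n=\Big(\frac{2m_0}{nL}\Big)^{2/(2\gamma+1)},\qquad\psi_n=Lh_n^\gamma=\frac{2m_0}{n\sqrt{h_n}}. \tag{6}$$

The limit experiment is as follows. Let $\mathscr H$ be the set of finite measures $\nu\ge0$ on $\mathbf R$ with $[\nu]_\gamma\le1$. For unknown $\nu_0,\nu_y\in\mathscr H$, one observes two independent Poisson processes: $N_0$ on $(0,\infty)$ with intensity $A\nu_0$, and $N_y$ on $\mathbf R$ with intensity $A\nu_y$. The target and the minimax risk are

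$$\theta=p_0\,\nu_0(0,\infty)-\nu_y(0,\infty),\qquad\rho(w)=\inf_T\sup_{\nu_0,\nu_y\in\mathscr H}\mathbf E\,w(T-\theta). \tag{7}$$

Apart from $w$, the number $\rho(w)$ depends only on $\gamma$ and $p_0$.

**Theorem 3.** *Let $G_0\in\mathscr G_\gamma$, $[G_0]_\gamma\le L$ and $w\in\mathscr W$.*

(a) *If $\gamma=1/2$, then $\underline R(w)=\overline R(w)=\mathbf E\,w(\sigma\xi)$, where $\sigma^2=Lm_0(1+p_0^2)/(2\pi^2)$.*

(b) *If $0<\gamma<1/2$, then for every $c>1$,*

$$\rho(w_{1/c})\le\underline R(w)\le\overline R(w)\le\rho(w_c).$$

*In particular, $\underline R(w)=\overline R(w)=\rho(w)$ if $w(z)=|z|^r$ with $r>0$, or if $w$ is bounded and continuous.*

**Theorem 4.** *Let $0<\gamma<1/2$. Then $0<\rho(w)<\infty$ for every nonzero $w\in\mathscr W$. Moreover, there are $c_1,c_2>0$, depending only on $\gamma$, such that for all $z>0$,*

$$\tfrac14\exp\big(-c_1z^{1+1/(2\gamma)}\big)\le\rho\big(\mathbf 1\{|\cdot|>z\}\big)\le4\exp\big(-c_2z^{1+1/(2\gamma)}\big).$$

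The exponent $1+1/(2\gamma)$ exceeds $2$. By Theorem 3(b), no $\sigma\ge0$ can therefore satisfy $\underline R(w)=\mathbf E\,w(\sigma\xi)$ for all $w\in\mathscr W$, and the same holds for $\overline R$.

The estimator behind Theorem 3(b) depends on $\gamma$, $L$, $m_0$, $p_0$ and $w$. Our last estimator needs none of these. Fix an integer $k\ge1$. Let $\hat\Phi_n(a)$ be the sum $n^{-1}\sum_{X_i>a}(X_i-a)^{-1/2}$ with its $k$ largest terms deleted. Let $\hat G_n(y)$ be the projection on $[0,1]$ of $1-\hat\Phi_n(y)/\hat\Phi_n(0)$.

**Theorem 5.** *For all $0<\gamma\le1$ and $L,M>0$,*

$$\limsup_{n\to\infty}\sup_{G\in\mathscr P_\gamma(L,M)}\mathbf E_G\big|(\hat G_n(y)-G(y))/r_n(\gamma)\big|^{k+1}<\infty.$$

*Moreover, Theorem 1 holds with $\hat G_n$ in place of $G_n$ for every $w\in\mathscr W$ satisfying $w(z)\le C(1+|z|^{k+1})$.*

For quadratic loss $k=1$ is enough. When $M$ is large enough, the rate cannot be improved. This follows from Theorems 3 and 4 for $\gamma\le1/2$, and from Theorem 2 of Golubev and Levit (1998) for $\gamma>1/2$.

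## 3. Upper bounds

We write $p=1-G(y)$, and $a$ always ranges over $\{0,y\}$. Constants $C$ may change from line to line.

For a finite measure $\mu\ge0$ and $t,h>0$, define

$$Q(t)=\int_0^tA\mu(x)\,dx,\qquad\bar f(t)=\int_{(t,\infty)}s^{-1/2}\mu(ds),$$

$$b(h)=\int_0^\infty\big(t^{-1/2}-u_h(t)\big)A\mu(t)\,dt,\qquad v(h)=\int_0^\infty u_h^2(t)A\mu(t)\,dt.$$

A subscript $a$ on these quantities refers to the measure $\mu_a(I)=G(a+I)/(2m)$, for which $A\mu_a(t)=f(a+t)$. Thus $\mathbf E\,\Phi_{n,h}(a)=\Phi(a)-b_a(h)$ and $\mathbf E\,u_h^2(X_1-a)=v_a(h)$.

**Lemma 1.** *Suppose that $\mu(0,t]\le\ell t^\gamma$ for all $t>0$.*

(a) *If $\gamma<1/2$, then for all $t,h>0$, with $C=C(\gamma)$,*

$$Q(t)\le C\ell t^{\gamma+1/2},\qquad b(h)\le C\ell h^\gamma,\qquad v(h)\le C\ell h^{\gamma-1/2}.$$

(b) *If $\gamma=1/2$, then for $t,h\le1/2$,*

$$\bar f(t)\le C\log(1/t),\qquad Q(t)\le Ct\log(1/t),\qquad b(h)\le C\sqrt h\log(1/h).$$

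*For $1/(n\log n)\le h\le(\log n)/n$, both $v(h)$ and $\int_h^1\bar f(t)\,dt/t$ are equal to*

$$\frac12\int_{1/n}^1\mu(0,s]\,s^{-3/2}\log(ns)\,ds+O(\log n\log\log n).$$

*For $\mu=\mu_a$ the main term is $\kappa_n(a)\log^2n/(8m)$.*

(c) *If $1/2<\gamma\le1$, then $Q(t)\le Ct$, $b(h)\le C\sqrt h$ and $v(h)\le C\log(1/h)$ for $t,h\le1/2$.*

*In* (b) *and* (c) *the constants depend only on $\gamma$, $\ell$ and an upper bound for $\mu(0,\infty)$.*

**Proof.** We have $Q(t)=\int_{(0,\infty)}k_t\,d\mu$, where $k_t(s)=2(\sqrt s-\sqrt{(s-t)_+})\le2\sqrt t$. For $s>t$,

$$0\le k_t(s)-\frac t{\sqrt s}=\frac{t^2}{\sqrt s\,(\sqrt s+\sqrt{s-t})^2}\le t^2s^{-3/2}.$$

Integration by parts gives

$$0\le Q(t)-t\bar f(t)\le5\ell t^{\gamma+1/2},\qquad\bar f(t)=\frac12\int_t^\infty\mu(0,s]\,s^{-3/2}ds-\frac{\mu(0,t]}{\sqrt t},$$

and also

$$b(h)=\frac12\int_0^hQ(t)t^{-3/2}dt,\qquad v(h)=\int_h^\infty Q(t)t^{-2}dt. \tag{8}$$

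For $\gamma<1/2$ we get $\bar f(t)\le\ell t^{\gamma-1/2}/(1-2\gamma)$, and (a) follows. For $\gamma>1/2$ the function $\bar f$ is bounded. Together with $Q(t)\le2\sqrt t\,\mu(0,\infty)$, this gives (c).

For $\gamma=1/2$ and $t\le1$,

$$\bar f(t)=\frac12\int_t^1\mu(0,s]\,s^{-3/2}ds+O(1),\qquad Q(t)=t\bar f(t)+O(t).$$

This yields the three bounds in (b), and $v(h)=\int_h^1\bar f(t)\,dt/t+O(\log(1/h))$. Replacing the lower limit $h$ by $1/n$ changes the integral by $O(\log n\log\log n)$. Fubini's theorem completes the proof. □

We shall use three elementary inequalities.

**Lemma 2.** (a) *Let $Z$ be a sum of independent variables with values in $[0,d]$ whose second moments add up to at most $v$. Alternatively, let $Z=\int u\,dN$, where $N$ is a Poisson process with mean measure $\Lambda$, $0\le u\le d$ and $\int u^2d\Lambda\le v$. Then for real $\lambda$,*

$$\log\mathbf E\,e^{\lambda(Z-\mathbf EZ)}\le\tfrac12\lambda^2ve^{|\lambda|d}.$$

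(b) *For $s_0,s_y\ge0$, the projection of $1-s_y/s_0$ on $[0,1]$ differs from $G(y)$ by at most*

$$2\big(|s_0-\Phi(0)|+|s_y-\Phi(y)|\big)/\Phi(0).$$

(c) *If $w\in\mathscr W$ and $0<c'<c$, then $w(c'(z+e))\le w(cz)+w(Ce)$ for all real $z,e$, where $C=cc'/(c-c')$.*

**Proof.** Part (a) follows from $\log x\le x-1$ and $e^x-1-x\le x^2e^{|x|}/2$. In (b), the error before projection is $(ps_0-s_y)/s_0$, which settles the case $s_0\ge\Phi(0)/2$. Otherwise the stated bound exceeds $1$. Part (c) holds because $c'|z+e|\le\max(c|z|,C|e|)$. □

**Proof of Theorem 1.** It suffices to consider a sequence $G=G^{(n)}$ in $\mathscr P_{1/2}(L,M)$ and a subsequence along which $\sigma_n(G)\to\sigma\ge0$. Put $Z_a=(\Phi_{n,h}(a)-\Phi(a))/\psi_n$. The terms $u_h(X_i-a)/(n\psi_n)$ are at most $(\log n)^{-1/2}$. By Lemma 1(b),

$$\mathbf EZ_a=O\big((\log n)^{-1/2}\big),\qquad\operatorname{Var}Z_a=\frac{\kappa_n(a)}{8m}+o(1).$$

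Also $\mathbf E\,u_h(X_1)u_h(X_1-y)\le y^{-1/2}\Phi(y)$, so $\operatorname{Cov}(Z_0,Z_y)\to0$. Since $\Phi(0)=\pi/(2m)$, Lindeberg's theorem shows that $(pZ_0-Z_y)/\Phi(0)$ converges in law to $\sigma\xi$.

Before projection, the normalized error of $G_n(y)$ is $(pZ_0-Z_y)/\Phi_{n,h}(0)$, which has the same limit. Projection does not increase the absolute error. By Lemma 2(a) and (b), every exponential moment of the normalized error after projection is bounded in $n$, so the losses are uniformly integrable. Finally, $w$ is continuous at $0$ and outside a countable set. Hence the upper limit of the risk is at most $\mathbf E\,w(\sigma\xi)=\lim\mathbf E\,w(\sigma_n(G)\xi)$. □

**Proof of Theorem 5.** Take $h=n^{-2/(2\gamma+1)}$, $h=1/(n\log n)$ or $h=1/n$ according as $\gamma<1/2$, $\gamma=1/2$ or $\gamma>1/2$. By Lemma 1, uniformly over the class,

$$nQ_a(h)\le C,\qquad\sqrt{v_a(h)/n}\le Cr_n(\gamma),\qquad\Delta:=b_a(h)+\frac1{n\sqrt h}\le Cr_n(\gamma).$$

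Moreover, $\Delta=o(r_n(\gamma))$ if $\gamma=1/2$.

Let $D(s)$ be the number of observations in $(a,a+s]$. Since $t^{-1/2}=\frac12\int_t^\infty s^{-3/2}ds$,

$$\hat\Phi_n(a)-\Phi_{n,h}(a)=\frac1{2n}\int_0^h(D(s)-k)_+\,s^{-3/2}ds-\frac1{2n}\int_h^\infty\min(D(s),k)\,s^{-3/2}ds.$$

The second term is at most $k/(n\sqrt h)$ in absolute value. For $s\le h$, the variable $D(s)$ is binomial with mean $\Lambda=nQ_a(s)\le C$. Therefore

$$\mathbf E(D(s)-k)_+^{k+1}\le\sum_{j>k}(j-k)^{k+1}\frac{\Lambda^j}{j!}\le C\Lambda^{k+1}.$$

By Minkowski's inequality and (8), the first term has $L^{k+1}$ norm at most $Cb_a(h)$. Thus $\|\hat\Phi_n(a)-\Phi_{n,h}(a)\|_{k+1}\le C\Delta$.

Lemma 2(a) gives $\|\Phi_{n,h}(a)-\Phi(a)\|_{k+1}\le Cr_n(\gamma)$, and Lemma 2(b) now proves the first assertion. If $\gamma=1/2$, passing to $\hat\Phi_n$ changes the variables $Z_a$ by terms that tend to zero in $L^{k+1}$. The limit law and the uniform integrability of $|Z_a|^{k+1}$ are preserved, so the proof of Theorem 1 applies. □

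For the rest of this section $\gamma<1/2$. Let $\mathscr H_B$ consist of the $\nu\in\mathscr H$ that have no mass on $(B,\infty)$ and have a density at most $B|t|^{-3/2}$ on $(-\infty,-B)$. Define $\rho_B(w)$ by (7) with $\mathscr H_B$ in place of $\mathscr H$, and put

$$\rho_\infty(w)=\sup_B\rho_B(w)\le\rho(w).$$

The operator $A$ is not local, so distant observations carry information about $\nu$ near the origin. The next lemma deals with this. It shows that the points in a bounded window can be turned into a complete observation of another admissible measure.

For $0<\varepsilon<1$ let

$$\chi(t)=\min\big(1,\ (1-\varepsilon\log(\varepsilon|t|))_+\big).$$

Then $\chi=1$ for $|t|\le1/\varepsilon$, and $\chi=0$ for $|t|\ge K:=e^{1/\varepsilon}/\varepsilon$.

**Lemma 3.** *There is a constant $C_0=C_0(\gamma)$ with the following property. For each $\varepsilon$ there are a number $B$ and an integrable function $\bar g\ge0$ such that, for every $\nu\in\mathscr H$ with $[\nu]_\gamma\le1-C_0\varepsilon$,*

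$$\chi A\nu+A\bar g=A\nu'\quad\text{a.e., for some }\nu'\in\mathscr H_B.$$

**Proof.** Put

$$g(t)=\frac1{2\pi}\int_t^\infty\frac{\chi(t)-\chi(x)}{(x-t)^{3/2}}A\nu(x)\,dx.$$

Lemma 1(a), applied to translates of $\nu$, gives $\int_IA\nu\le C|I|^{\gamma+1/2}$ for every interval $I$. Also $|\chi(t)-\chi(x)|\le\varepsilon\,\big|\log|x/t|\big|$. With $x=|t|z$ and $e=\operatorname{sign}t$, we obtain

$$|g(t)|\le\varepsilon|t|^{-1/2}\int_e^\infty\frac{\big|\log|z|\big|}{(z-e)^{3/2}}A\nu(|t|z)\,dz.$$

The integral of $A\nu(|t|z)$ over a $z$-interval $J$ is at most $C|t|^{\gamma-1/2}|J|^{\gamma+1/2}$. Split the range dyadically near $z=e$, near $z=0$ and near infinity. The $j$th pieces contribute at most $C|t|^{\gamma-1/2}$ times $2^{-j\gamma}$, $j2^{-j(\gamma+1/2)}$ and $j2^{-j(1-\gamma)}$, respectively. Hence the integral defining $g$ converges absolutely, and $|g(t)|\le C_1\varepsilon|t|^{\gamma-1}$ with $C_1=C_1(\gamma)$.

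Furthermore, $g(t)=0$ for $t\ge K$, and $|g(t)|\le C|t|^{-3/2}K^{\gamma+1/2}$ for $t\le-2K$. So for a suitable $C_2=C_2(\gamma,\varepsilon)$,

$$|g(t)|\le\bar g(t):=\min\big(C_1\varepsilon|t|^{\gamma-1},\,C_2|t|^{-3/2}\big)\mathbf 1\{t\le K\}.$$

We claim that $A(\chi\nu+g)=\chi A\nu$ almost everywhere. Write $g=\int g_s\,\nu(ds)$, where $g_s$ is obtained by putting the unit mass at $s$ in place of $\nu$. For $t<u<s$ and $x<u$ we have the elementary integrals

$$\int_u^s\frac{dz}{(z-t)^{3/2}\sqrt{s-z}}=\frac2{s-t}\sqrt{\frac{s-u}{u-t}},\qquad\int_x^u\frac{dt}{(s-t)\sqrt{(u-t)(t-x)}}=\frac\pi{\sqrt{(s-u)(s-x)}}.$$

The first gives

$$g_s(t)=-\frac1{\pi(s-t)}\int_t^s\chi'(u)\sqrt{\frac{s-u}{u-t}}\,du,\qquad t<s.$$

The second then gives, for $x<s$,

$$Ag_s(x)=\frac{\chi(x)-\chi(s)}{\sqrt{s-x}},\qquad A|g_s|(x)\le\frac{\int|\chi'|}{\sqrt{s-x}}=\frac2{\sqrt{s-x}}.$$

Integration with respect to $\nu(ds)$ proves the claim wherever $A\nu(x)<\infty$.

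Now take $\nu'=\chi\nu+g+\bar g$. This measure is nonnegative and satisfies the required identity. Since $\int_I|t|^{\gamma-1}dt\le2|I|^\gamma/\gamma$, we have $[\nu']_\gamma\le[\nu]_\gamma+4C_1\varepsilon/\gamma$. The lemma holds with $C_0=4C_1/\gamma$ and $B=\max(K,2C_2)$. □

**Lemma 4.** *For $w\in\mathscr W$ and $c>1$, both $\rho(w)$ and $\overline R(w)$ are at most $\rho_\infty(w_c)$.*

**Proof.** Fix $c'\in(1,c)$, and let $\varepsilon$ be so small that $1-2C_0\varepsilon\ge1/c'$.

*Step 1: the basic construction.* Consider the Poisson experiment with $[\nu_a]_\gamma\le1-C_0\varepsilon$. Put

$$\beta_a=\frac1\pi\int_0^\infty t^{-1/2}\chi(t)A\nu_a(t)\,dt,\qquad\beta=p_0\beta_0-\beta_y.$$

The numbers $\beta_a$ are bounded by a constant $C_\varepsilon$.

Retain each point $t$ of $N_a$ with probability $\chi(t)$, and add an independent Poisson process with intensity $A\bar g$. By Lemma 3, the result is the Poisson experiment with parameters $\nu_a'\in\mathscr H_B$. By (2), $\nu_a'(0,\infty)=\beta_a+\int_0^\infty\bar g$.

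Apply to the new processes an estimator whose maximal $w_c$-risk over $\mathscr H_B$ is at most $\rho_B(w_c)+\varepsilon$. It can be taken bounded, because $|\theta|\le B^\gamma$ on $\mathscr H_B$. Subtract the known number $(p_0-1)\int_0^\infty\bar g$. We obtain a bounded randomized estimator $\hat\beta$ that uses only the original points in $[-K,K]$ and satisfies

$$\mathbf E\,w_c(\hat\beta-\beta)\le\rho_\infty(w_c)+\varepsilon. \tag{9}$$

Next, let $S_a$ be the sum of $\pi^{-1}t^{-1/2}(1-\chi(t))$ over the positive points $t$ of $N_a$. By (2),

$$S_a=\nu_a(0,\infty)-\beta_a+e_a,\qquad\mathbf Ee_a=0. \tag{10}$$

The summands are at most $\sqrt\varepsilon$ and vanish for $t\le1/\varepsilon$. Lemmas 1(a) and 2(a) give

$$\log\mathbf E\,e^{\lambda e_a}\le C\lambda^2\varepsilon^{1/2-\gamma}e^{|\lambda|}. \tag{11}$$

Consequently, for each fixed $C$, $\mathbf E\,w(Ce_a)\to0$ as $\varepsilon\to0$, uniformly in the parameters.

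*Step 2: the bound for $\rho(w)$.* For arbitrary $\nu_a\in\mathscr H$, divide all points by $h$, where $h^{\gamma+1/2}=1-C_0\varepsilon$. The new processes have parameters $I\mapsto\sqrt h\,\nu_a(hI)$, to which Step 1 applies. The estimator $h^{-1/2}(\hat\beta+p_0S_0-S_y)$ of $\theta$ has error $h^{-1/2}(\hat\beta-\beta+p_0e_0-e_y)$, and $h^{-1/2}\le c'$. Apply Lemma 2(c), (9) and (11), and let $\varepsilon\to0$. This gives $\rho(w)\le\rho_\infty(w_c)$.

*Step 3: the bound for $\overline R(w)$.* Define $h$ and $\psi$ by

$$h^{\gamma+1/2}=(1-2C_0\varepsilon)h_n^{\gamma+1/2},\qquad\psi=\frac{2m_0}{n\sqrt h}.$$

Then $\psi_n\le\psi\le c'\psi_n$. For $G\in U_\delta$ put $\nu_a(I)=n\sqrt h\,G(a+hI)/(2m)$. By (6), for small $\delta$,

$$[\nu_a]_\gamma\le(1-2C_0\varepsilon)m_0/m\le1-C_0\varepsilon.$$

The points $(X_i-a)/h$ have mean density $A\nu_a$ on $(-a/h,\infty)$. Compute $\hat\beta$, $S_0$ and $S_y$ from these points. Relations (10) and (11) remain valid.

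For large $n$, the windows $(0,Kh]$ and $[y-Kh,y+Kh]$ used by $\hat\beta$ are disjoint subsets of $(0,\infty)$. Their total probability $q$ is $O(1/n)$, uniformly over $U_\delta$. Given their number, the observations in the windows are independent and identically distributed, as are the points of a Poisson process. The binomial and Poisson laws with mean $nq$ are within $nq^2$ in total variation. Since $\hat\beta-\beta$ is bounded, (9) holds with an additional term $o(1)$.

Estimate $G(y)$ by the projection on $[0,1]$ of $1-S_y/S_0+\psi\hat\beta$. We have $\nu_0(0,\infty)=m_0/(m\psi)$ and $\nu_y(0,\infty)=p\,\nu_0(0,\infty)$. By (10), the error before projection, divided by $\psi$, equals

$$\hat\beta+\frac{p(e_0-\beta_0)-(e_y-\beta_y)}{\psi S_0}.$$

On the event $|e_0|\le\delta/\psi$ we have $|\psi S_0-1|\le C\delta$ for large $n$. Also $|p-p_0|<\delta$. On this event the last display therefore differs from $\hat\beta-\beta$ by at most $C_\varepsilon\delta+2|e_0|+2|e_y|$, provided $\delta$ is small.

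By (11), the complementary event has probability $O(e^{-\lambda/\psi})$ for every $\lambda$. The loss never exceeds $w(1/\psi_n)\le Ce^{C/\psi}$, so that event contributes $o(1)$ to the risk. Lemma 2(c) now yields

$$\limsup_nR_n(w,U_\delta)\le\rho_\infty(w_c)+\varepsilon+w(C_\varepsilon\delta)+\sup\sum_a\mathbf E\,w(Ce_a).$$

Here $C$ depends only on $c$ and $c'$, and the supremum is over large $n$ and $G\in U_\delta$. Let $\delta\to0$ and then $\varepsilon\to0$. □

## 4. Lower bounds

We use the Hájek–Le Cam theorem in the following form [van der Vaart and Wellner (1996), Theorem 3.11.5]. Suppose that, for every real $\lambda$, under $\mathbf P_{n,0}$,

$$\log\frac{d\mathbf P_{n,\lambda}}{d\mathbf P_{n,0}}=\lambda\Delta_n-\frac{\lambda^2i}2+o_{\mathbf P}(1),\qquad\Delta_n\Rightarrow\mathscr N(0,i),\quad i>0.$$

Suppose also that real parameters $\vartheta_n(\lambda)$ satisfy $(\vartheta_n(\lambda)-\vartheta_n(0))/\psi_n\to\dot\vartheta\lambda$. Then, for any estimators $T_n$ and any lower semicontinuous $w\in\mathscr W$,

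$$\sup_{F\text{ finite}}\liminf_{n\to\infty}\max_{\lambda\in F}\mathbf E_\lambda\,w\big((T_n-\vartheta_n(\lambda))/\psi_n\big)\ge\mathbf E\,w(\dot\vartheta\,\xi/\sqrt i). \tag{12}$$

Semicontinuity may be dropped, since replacing $w$ by its lower semicontinuous version does not change the right side. Randomized estimators are covered, since an independent auxiliary variable does not change the likelihood ratios.

**Proof of Theorem 2.** Let $G^\circ\in\mathscr G_{1/2}$ have density $g^\circ$ proportional to $x^{-1/2}+|x-y|^{-1/2}$ on $(0,2y)$. Put $G=(1-\varepsilon)G_0+\varepsilon G^\circ$. As $\varepsilon\to0$, we have $G\to G_0$ and $\sup_n|\sigma_n^2(G)-\sigma_n^2(G_0)|\to0$. The function $\sigma\mapsto\mathbf E\,w(\sigma\xi)$ is continuous on $[0,\infty)$. It therefore suffices to prove the theorem with $G$ in place of $G_0$, for fixed $\varepsilon>0$. For this $G$ both $\kappa_n(a)$ are bounded away from zero. Passing to subsequences, we may assume that $\sigma_n(G)\to\sigma>0$.

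*The perturbation.* The density $f$ can be very irregular, so we work with its minorant $\bar f_a$. This function is continuous and nonincreasing, and

$$\bar f_a(t)\le f(a+t),\qquad\bar f_a(t)-\bar f_a(2t)\le t^{-1/2}\mu_a(0,2t]\le C.$$

Let $h=(\log n)/n$ and $d=\min(1,y)/2$. Choose a continuously differentiable function $\omega$ with $0\le\omega\le1$ and $|\omega'(t)|\le C/t$, equal to $1$ on $[2h,d/2]$ and to $0$ outside $[h,d]$. Put

$$q_a(t)=\frac{\omega(t)}t\int_t^{2t}\bar f_a(s)\,ds,\qquad\varphi(x)=p\,\frac{q_0(x)}{\sqrt x}-\frac{q_y(x-y)}{\sqrt{x-y}},$$

where each term is zero outside the support of its numerator. These two supports are disjoint. We have $0\le q_a(t)\le f(a+t)$. By Lemma 1(b), $q_a(t)+t|q_a'(t)|\le C\log n$, and

$$I_a:=\int q_a(t)\frac{dt}t=\int_h^1\bar f_a(t)\frac{dt}t+O(\log n)\sim\frac{\kappa_n(a)}{8m}\log^2n\sim v_a(h). \tag{13}$$

Thus $I=p^2I_0+I_y$ satisfies $I/\log^2n\to i:=\pi^2\sigma^2/(4m^2)$.

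Let $g=-\pi^{-1}A\varphi'$ on $(0,\infty)$. By (2), $Ag=\varphi$ there. For every $s\ne0$,

$$\int_{\max(s,h)}^\infty\frac{dt}{t^{3/2}\sqrt{t-s}}\le\frac3{\sqrt{h|s|}}.$$

Indeed, if $s\le h/2$, then $t-s\ge|s|$ on the range of integration. If $s>h/2$, the integral is at most $2/s$. Since $g$ vanishes beyond $y+d$, it follows that

$$|g|\le Ch^{-1/2}(\log n)\,g^\circ=C\sqrt{n\log n}\;g^\circ.$$

For fixed real $\lambda$ put $c_n=\lambda/(\sqrt n\log n)$. Then $|c_ng|\le C|\lambda|(\log n)^{-1/2}g^\circ$, while $G\ge\varepsilon G^\circ$ as measures. So $G+2mc_ng$ is a nonnegative measure for large $n$. Let $G_\lambda$ be its normalization to a probability distribution. The same domination shows that $G_\lambda\to G$ in $\mathscr G_{1/2}$. In particular, $G_\lambda$ eventually belongs to any given neighborhood of $G$.

*The likelihood.* Put $S=\varphi/f$, with $S=0$ where $\varphi=0$. Under $G_\lambda$ the observations have density $f(1+c_nS)/(1+c_n\mathbf ES)$, where $\mathbf ES=\mathbf E_GS(X_1)$. Here $\mathbf ES=\int\varphi=O(1)$, and $|c_nS|\le|c_n|h^{-1/2}\to0$. Moreover,

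$$\mathbf ES^2=p^2J_0+J_y,\qquad J_a=\int\frac{q_a^2(t)}{t\,f(a+t)}\,dt.$$

Since $q_a(t)\le f(a+t)$, we have $J_a\le I_a$. The Cauchy–Schwarz inequality gives $I_a^2\le J_av_a(h)$. By (13), $J_a\sim I_a$, and hence $nc_n^2\mathbf ES^2\to\lambda^2i$.

By Taylor's formula the log likelihood ratio equals

$$c_n\sum_{j=1}^n\big(S(X_j)-\mathbf ES\big)-\frac{1+o(1)}2\,c_n^2\sum_{j=1}^nS^2(X_j)+O(nc_n^2).$$

Here $nc_n^2\to0$, and the terms $c_nS(X_j)$ are uniformly small. Lindeberg's theorem and Chebyshev's inequality give the expansion required for (12).

*The functional.* By (3),

$$1-G_\lambda(y)=\frac{\Phi(y)-c_nI_y}{\Phi(0)+c_n(pI_0+O(1))}.$$

Hence

$$\frac{G_\lambda(y)-G(y)}{\psi_n}=\frac{c_n(I+O(1))}{\psi_n(\Phi(0)+o(1))}\to\frac{2mi}\pi\,\lambda.$$

So (12) applies with $\dot\vartheta^2/i=4m^2i/\pi^2=\sigma^2$. □

The next lemma allows us to insert local perturbations into the ball $U_\delta$.

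**Lemma 5.** *Let $0<\gamma\le1/2$ and $\delta>0$. The set $U_\delta$ contains a Lipschitz distribution function $G_*$ with $[G_*]_\gamma<L$. For every $L'<L$ there is $\eta>0$ with the following property. Let $\alpha\ge0$ be a measure on $(0,2y]$ of total mass at most $\eta$, with $\alpha(I)\le L'|I|^\gamma$ whenever $|I|\le y/4$. Then $G=(G_*+\alpha)/(1+\alpha(\mathbf R))$ belongs to $U_\delta$, and $[G]_\gamma<L$.*

**Proof.** Let $Y$ have law $G_0$, and let $U$ be independent and uniform on $(0,1)$. Take for $G_*$ the law of $(1+s)Y+sU$ with small $s>0$. It has a density bounded by $1/s$, and $[G_*]_\gamma\le(1+s)^{-\gamma}L$. As $s\to0$, it tends uniformly to $G_0$, and $m(G_*)\to m_0$.

Choose $d\le y/4$ with $d^{1-\gamma}/s<L-L'$. For $|I|\le d$ we have $(G_*+\alpha)(I)\le(d^{1-\gamma}/s+L')|I|^\gamma$. For $|I|>d$ we have $(G_*+\alpha)(I)\le([G_*]_\gamma+\eta d^{-\gamma})|I|^\gamma$. So $[G]_\gamma<L$ for small $\eta$. Finally, $\|G-G_*\|_\infty+|m(G)-m(G_*)|=O(\eta)$. □

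**Lemma 6.** *If $\gamma<1/2$, then $\underline R(w)\ge\rho_\infty(w_{1/c})$ for all $w\in\mathscr W$ and $c>1$.*

**Proof.** We show that the sample can be simulated from the Poisson experiment. Fix $B$ and $1<\tau<c'<c$. Take $G_*$ from Lemma 5, and write $m_*=m(G_*)$ and $p_*=1-G_*(y)$. For small $\delta$ we have $1<\tau m_0/m_*\le c'$. Put

$$h=h_n,\qquad\psi=\frac{2m_*}{\tau n\sqrt h}=\frac{m_*}{\tau m_0}\,\psi_n.$$

For $\nu_0,\nu_y\in\mathscr H_B$ define measures on $(0,\infty)$ by $\alpha_a(I)=\psi\,\nu_a((I-a)/h)$. Let $G_\nu$ be the normalization of $G_*+\alpha_0+\alpha_y$. All estimates below are uniform over $\mathscr H_B$.

The total masses of the $\alpha_a$ are $O(\psi)$, and $[\alpha_a]_\gamma\le Lm_*/(\tau m_0)<L$. The measure $\alpha_0$ is carried by $(0,Bh]$, and $\alpha_y$ by $(0,y+Bh]$. On $(0,y/2)$ the density of $\alpha_y$ is $O(\psi\sqrt h)=O(1/n)$. Lemma 5 therefore applies to $\alpha_0+\alpha_y$, and $G_\nu\in U_\delta$ for large $n$.

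Since $\nu_y(-\infty,-y/h]\to0$, expansion of the ratio defining $1-G_\nu(y)$ gives

$$\frac{G_\nu(y)-G_*(y)}\psi=p_*\nu_0(0,\infty)-\nu_y(0,\infty)+p_*\nu_y(\mathbf R)+o(1). \tag{14}$$

The number $\nu_y(\mathbf R)$ is observable in the Poisson experiment. Indeed, by dominated convergence,

$$\frac1{2\sqrt j}\int_{-j}^0A\nu_y(t)\,dt=\int\frac{\sqrt{(s+j)_+}-\sqrt{s_+}}{\sqrt j}\,\nu_y(ds)\to\nu_y(\mathbf R)\qquad(j\to\infty).$$

By the strong law for Poisson processes, $N_y(-j,0)/(2\sqrt j)\to\nu_y(\mathbf R)$ almost surely.

Now map the points of $N_a$ by $t\mapsto a+ht$ and keep the positive images. Add an independent Poisson process on $(0,\infty)$ with intensity $\tau nAG_*/(2m_*)$. The union is a Poisson process on $(0,\infty)$ with intensity

$$\frac{\tau n}{2m_*}A(G_*+\alpha_0+\alpha_y).$$

This intensity is proportional to the density (1) for $G_\nu$, and its integral is finite and at least $\tau n$. With probability $1-o(1)$ the union has at least $n$ points. Given that event, $n$ of them drawn at random without replacement form an independent sample from the density (1) for $G_\nu$.

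Apply an arbitrary estimator $T_n$ to this sample. Let $T$ be the projection on $[-B^\gamma,B^\gamma]$ of

$$(T_n-G_*(y))/\psi-p_*\nu_y(\mathbf R).$$

If there are fewer than $n$ points, put $T=0$; this case contributes $o(1)$ to the risk. Otherwise (14) gives, for large $n$,

$$|T-\theta|\le c'\,|T_n-G_\nu(y)|/\psi_n+2\delta B^\gamma.$$

By Lemma 2(c),

$$\rho_B(w_{1/c})\le\liminf_nR_n(w,U_\delta)+w(C\delta),$$

where $C$ does not depend on $\delta$. Let $\delta\to0$ and then $B\to\infty$. □

**Proof of Theorem 3.** (a) On $U_\delta$ we have $\kappa_n(a)\le L$. Theorem 1 therefore gives $\overline R(w)\le\mathbf E\,w(\sigma\xi)$.

For the converse, take $L'<L$ and a small $d>0$. Apply Lemma 5 to the measure $\alpha$ with density $\frac12L'(x-a)^{-1/2}$ on each of the two intervals $(a,a+d)$. The resulting distribution $G$ has a neighborhood in $\mathscr G_{1/2}$ contained in $U_\delta$. Since $G_*$ is Lipschitz, both averages $\kappa_n(a)$ for $G$ tend to $L'/(1+2L'\sqrt d)$. Apply Theorem 2 at $G$, and let $d\to0$, $L'\to L$ and $\delta\to0$.

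(b) Lemmas 4 and 6 give, for every $c>1$,

$$\rho(w_{1/c^2})\le\rho_\infty(w_{1/c})\le\underline R(w)\le\overline R(w)\le\rho_\infty(w_c)\le\rho(w_c).$$

Since $c$ is arbitrary, this is the first assertion. If $w(z)=|z|^r$, then $\rho(w_c)=c^r\rho(w)$. If $w$ is bounded and continuous, then $w_c\to w$ uniformly as $c\to1$. In both cases $\rho(w_c)\to\rho(w)$ as $c\to1$. □

**Proof of Theorem 4.** For $H>0$ consider the estimator

$$T=\frac1\pi\Big(p_0\int u_H\,dN_0-\int u_H\,dN_y\Big).$$

By (2) and Lemma 1(a), its bias is at most $C_3H^\gamma$ in absolute value, with $C_3=C_3(\gamma)$. Lemma 2(a) applies to each integral with $d=H^{-1/2}$ and $v=CH^{\gamma-1/2}$. Taking $H=1$ shows that $\rho(w)<\infty$.

Next choose $H$ so that $C_3H^\gamma=z/2$. Apply Markov's inequality with $\lambda=\pm s\sqrt H$, for a small constant $s>0$. Each integral deviates from its mean by more than $z/4$ with probability at most

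$$2\exp\big(-(sC_3/2-Cs^2)H^{\gamma+1/2}\big).$$

Since $H^{\gamma+1/2}$ is a constant multiple of $z^{1+1/(2\gamma)}$, the upper bound follows.

For the lower bound take $\nu_0=0$. Let $\nu_y$ be either $\nu^+$ or $\nu^-$, the uniform measures of mass $H^\gamma=3z$ on $(0,H)$ and $(-H,0)$. Both belong to $\mathscr H$, and the two values of $\theta$ differ by $3z$. By scaling,

$$D:=\int\big(\sqrt{A\nu^+}-\sqrt{A\nu^-}\big)^2dt=CH^{\gamma+1/2}.$$

The constant is finite: for $H=1$ the integrand is bounded, vanishes for $t>1$, and is $O(|t|^{-5/2})$ as $t\to-\infty$.

The Hellinger affinity of the two Poisson laws is $e^{-D/2}$. By Le Cam's inequality, the two error probabilities of any test between them add up to at least $e^{-D}/2$. So every estimator errs by more than $z$ with probability at least $e^{-D}/4$ under one of the two laws. This proves the lower bound.

Finally, $\rho(w)\ge w(z)\,\rho(\mathbf 1\{|\cdot|>z\})$ for every $z>0$, so $\rho(w)>0$ unless $w$ vanishes identically. □
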